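\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Dar-type inequality for the Gaussian measure of centred convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian measure, correlation inequality, Dar's conjecture, log-concavity}
\thanks{\textit{2020 AMS subject classification} 60E15, 52A40, 28C20.}

\begin{abstract}
We prove a dimension-free Gaussian counterpart of Dar's strengthening of the Brunn--Minkowski inequality, for convex sets with Gaussian barycentre at the origin. It bounds the measure of a Minkowski average of two such sets from below, in terms of the measures of the sets and of their intersection. The result contains the Gaussian correlation inequality, and it is optimal on the logarithmic scale when the dimension is unrestricted. In particular $\gamma(A)\gamma(B) \le \gamma(A\cap B)^{2/3}\, \gamma(\frac12(A+B))$, and no larger exponent than $2/3$ is valid in all dimensions.
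\end{abstract}

\maketitle

\section{Introduction and statement of results}
Write $\gamma$ for the standard Gaussian measure on $\RR^n$. Call a convex set $K \subseteq \RR^n$ \emph{centred} if
$$
\gamma(K) > 0 \quad \text{and} \quad \int_K x \, d\gamma(x) = 0.
$$
Every symmetric convex set with non-empty interior is centred.

The Gaussian correlation inequality
\begin{equation}\label{eq:gci}
\gamma(A)\gamma(B) \le \gamma(A \cap B)
\end{equation}
is due to Royen \cite{royen} for symmetric convex sets, and to Nakamura \& Tsuji \cite{NT} for centred ones. Tehranchi \cite{tehranchi} conjectured that symmetric convex sets satisfy the stronger bound
\begin{equation}\label{eq:teh}
\gamma(A)\gamma(B) \le \gamma(A \cap B)\gamma(A+B),
\end{equation}
where $A+B$ is the Minkowski sum. This was confirmed, for all centred convex sets, by Milman, Nakamura \& Tsuji \cite{MNT}. Al-Ghattas \& Gamarnik \cite{AG} gave another proof, which also allows $A-B$ in place of $A+B$.

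Tehranchi's evidence included the fact that inequality \eqref{eq:teh} is true for Lebesgue measure. In that setting much more is now known. For symmetric convex bodies, a conjecture of Dar \cite{dar} asserts that
\begin{equation}\label{eq:dar}
2\, \Leb\big( \tfrac12(A+B) \big)^{1/n} \ge \Leb(A \cap B)^{1/n} + \left( \frac{\Leb(A)\Leb(B)}{\Leb(A \cap B)} \right)^{1/n}.
\end{equation}
It was proved in the plane by Xi \& Leng \cite{XL}, and very recently in every dimension by Liu, Lu, Sun \& Yang \cite{LLSY}, in both cases in a form which does not require symmetry. Discarding the first term on the right gives the Lebesgue version of inequality \eqref{eq:teh}. Keeping it gives a strengthening of the Brunn--Minkowski inequality, with equality when $A=B$.

Our aim is to find the Gaussian inequality which plays the role of \eqref{eq:dar}. That is, we ask how small the measure of an average of $A$ and $B$ can be, in any dimension, once $\gamma(A)$, $\gamma(B)$ and $\gamma(A \cap B)$ are given. Set
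$$
I(K) = \log \frac{1}{\gamma(K)}, \qquad R(A,B) = \log \frac{\gamma(A \cap B)}{\gamma(A)\gamma(B)}.
$$
The answer is as follows.

\begin{theorem}\label{th:main}
Let $A, B \subseteq \RR^n$ be centred convex sets and let $0 \le \lambda \le 1$. Then $R(A,B) \ge 0$ and
\begin{equation}\label{eq:main}
I\big(\lambda A + (1-\lambda) B\big) \le \lambda I(A) + (1-\lambda) I(B)
- \lambda(1-\lambda) \Big( \sqrt{I(A \cap B)} - \sqrt{R(A,B)} \Big)^2 .
\end{equation}
\end{theorem}

For $\lambda = 1/2$, inequality \eqref{eq:main} reads
\begin{equation}\label{eq:mid}
2 \sqrt{ I\big(\tfrac12(A+B)\big) } \le \sqrt{I(A \cap B)} + \sqrt{R(A,B)},
\end{equation}
which is inequality \eqref{eq:dar} with $\gamma$ in place of $\Leb$ and $-\sqrt{\log(1/t)}$ in place of $t^{1/n}$. Ehrhard's inequality \cite{ehrhard}, applied to high Cartesian powers, bounds the left-hand side by $\sqrt{I(A)} + \sqrt{I(B)}$. Since $I(A \cap B) + R(A,B) = I(A) + I(B)$, the bound \eqref{eq:mid} is strictly smaller than this, unless one set contains the other up to a null set.

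We will deduce Theorem \ref{th:main} from a complete list of the dimension-free power inequalities of the following type.

\begin{theorem}\label{th:powers}
Fix $0 \le \lambda \le 1$ and $p,q,u,v \ge 0$. The inequality
\begin{equation}\label{eq:powers}
\gamma(A)^p \gamma(B)^q \le \gamma(A \cap B)^u \, \gamma\big(\lambda A + (1-\lambda) B\big)^v
\end{equation}
holds in every dimension for all centred convex sets $A$ and $B$ if and only if
\begin{equation}\label{eq:cond}
p a^2 + q b^2 \ge u \max(a,b)^2 + v \big(\lambda a + (1-\lambda) b\big)^2 \quad \text{for all } a,b \ge 0.
\end{equation}
If condition \eqref{eq:cond} fails, then inequality \eqref{eq:powers} fails for two Euclidean balls about the origin in some dimension.
\end{theorem}

The three given quantities always satisfy $\max\{I(A),I(B)\} \le I(A \cap B) \le I(A)+I(B)$. Theorem \ref{th:main} is optimal to leading order throughout this range.

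\begin{theorem}\label{th:sharp}
Let $x,y,z > 0$ with $\max(x,y) \le z \le x+y$. There are symmetric convex bodies $A_j, B_j \subseteq \RR^{n_j}$ such that
$$
j^{-2} I(A_j) \to x, \qquad j^{-2} I(B_j) \to y, \qquad j^{-2} I(A_j \cap B_j) \to z,
$$
and such that for every $0 \le \lambda \le 1$ the two sides of inequality \eqref{eq:main} differ by $o(j^2)$.
\end{theorem}

Here are some consequences. Take $\lambda = 1/2$ and $p=q=1$ in Theorem \ref{th:powers}. Condition \eqref{eq:cond} becomes $(1-u)a^2 + b^2 \ge v(a+b)^2/4$ for $a \ge b \ge 0$. This forces $u \le 1$, and by the Cauchy--Schwarz inequality the worst case is $b = (1-u)a$. Hence centred convex sets satisfy
\begin{equation}\label{eq:family}
\gamma(A)\gamma(B) \le \gamma(A \cap B)^u \, \gamma\big(\tfrac12(A+B)\big)^{4(1-u)/(2-u)}, \qquad 0 \le u \le 1,
\end{equation}
and the second exponent is the largest one valid in all dimensions. The case $u=1$ is the correlation inequality \eqref{eq:gci}, and the case $u=0$ is the log-concavity of $\gamma$. Geometric means of these two cases would give only the exponent $2(1-u)$.

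Assouline, Chor \& Sadovsky \cite{ACS} showed that $A+B$ cannot be replaced by the convex hull $\conv(A \cup B)$ in inequality \eqref{eq:teh}. The family \eqref{eq:family} says what is true instead. For example, $u = 2/3$ gives
\begin{equation}\label{eq:hull}
\gamma(A)\gamma(B) \le \gamma(A \cap B)^{2/3} \, \gamma\big(\tfrac12(A+B)\big) \le \gamma(A \cap B)^{2/3} \, \gamma\big(\conv(A \cup B)\big).
\end{equation}
We check in Appendix \ref{ap:balls} that passing from the midpoint set to the convex hull admits no new pairs of exponents. In particular $2/3$ is the best dimension-free exponent for the convex hull as well.

Theorem \ref{th:main} is also a stability estimate for log-concavity. For centred convex $A$ and $B$, put $\sigma = \frac12(I(A)+I(B))$ and define the deficit $\delta$ by $\gamma(\frac12(A+B)) = e^{\delta}\sqrt{\gamma(A)\gamma(B)}$. The difference of $\sqrt{I(A \cap B)}$ and $\sqrt{R(A,B)}$ is at most $2\sqrt{\delta}$, and their sum is at most $2\sqrt{\sigma}$. Multiplying these bounds gives
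$$
\gamma(A \cap B) \ge e^{-2\sqrt{\sigma\delta}} \sqrt{\gamma(A)\gamma(B)}.
$$
Theorem \ref{th:sharp}, with $x=y$ and $z \downarrow x$, shows that the constant $2$ cannot be lowered. When $\gamma(A) = \gamma(B) = \alpha$, it follows that $\gamma(A \triangle B) \le 4\alpha\sqrt{\delta \log(1/\alpha)}$ in every dimension.

The proof is variational. We handle the centring by minimising over exponential tilts, and we perturb an extremal configuration by linear maps and translations. Both devices come from \cite{LLSY} and \cite{AG}. The deep external input is the matrix estimate which Liu, Lu, Sun \& Yang use to control an intersection under opposite translations; it is stated in Appendix~\ref{ap:lc}. That estimate concerns a density $e^{-U-V}$ with $U$ and $V$ convex, so the Gaussian weight has to be shared between the two sets. The new step is to share it according to the positive and negative eigenspaces of a difference of covariance matrices. This choice leads to a matrix inequality which is incompatible with the estimate.

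We make no claim that inequality \eqref{eq:teh} or inequality \eqref{eq:dar} follows from our results. Also, the optimality in Theorem \ref{th:sharp} is only on the logarithmic scale. We do not know whether inequality \eqref{eq:mid} survives when $-\sqrt{\log(1/t)}$ is replaced by Ehrhard's function $\Phi^{-1}(t)$, where $\Phi$ is the standard normal distribution function.

\section{The proof}\label{se:proof}
In this section we prove that condition \eqref{eq:cond} is sufficient in Theorem \ref{th:powers}, and then deduce Theorem \ref{th:main}. The optimality statements are proved in Appendix \ref{ap:balls}.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. Let $\cC$ be the class of smooth convex functions on $\RR^n$ with bounded Hessian. For $f \in \cC$ let
$$
J(f) = - \inf_{\xi \in \RR^n} \log \int e^{\ip{\xi}{z} - f(z)} d\gamma(z).
$$
The integral is finite because $f$ has an affine minorant. Its logarithm is strictly convex in $\xi$ and tends to infinity with $\|\xi\|$, so there is a unique minimiser $\xi_f$. Let $Z_f$ be a random vector with law proportional to $e^{\ip{\xi_f}{z} - f(z)} d\gamma(z)$. Minimality says that $\EE Z_f = 0$. Integration by parts gives $\EE[(\nabla f(Z_f) + Z_f - \xi_f) Z_f^\top] = \Id$, and so the matrix
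$$
K_f = \EE\big[\nabla f(Z_f) Z_f^\top\big] = \Id - \Cov(Z_f)
$$
is symmetric. We begin with four observations.

\vskip .25cm

\noindent \textit{Observation 1.} If the Hessian of $f \in \cC$ is at most $c \, \Id$, then
$$
f(0) \le J(f) \le f(0) + \tfrac{n}{2}\log(1+c).
$$
For the lower bound take $\xi = \nabla f(0)$ and use convexity. For the upper bound use $f(z) \le f(0) + \ip{\nabla f(0)}{z} + \frac{c}{2}\|z\|^2$, together with $\int e^{\ip{\xi}{z} - c\|z\|^2/2} d\gamma(z) \ge (1+c)^{-n/2}$ for all $\xi$.

\vskip .25cm

\noindent \textit{Observation 2.1.} Fix $f,g \in \cC$. Write $Z = Z_{f+g}$ and
\begin{equation}\label{eq:PQ}
\Gamma = \Cov(Z), \qquad P = \EE\big[\nabla f(Z) Z^\top\big], \qquad Q = \EE\big[\nabla g(Z) Z^\top\big].
\end{equation}
The matrices $P$ and $Q$ need not be symmetric, but $P+Q = K_{f+g} = \Id - \Gamma$. For an $n \times n$ matrix $L$ and $x,y \in \RR^n$, let
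$$
\psi(L,x,y) = J\big( f(x + L\,\cdot) + g(y + L\,\cdot) \big).
$$
Then $\psi$ is twice continuously differentiable. To see this, consider
$$
\Lambda(\xi,L,x,y) = \log \int e^{\ip{\xi}{z} - f(x+Lz) - g(y+Lz)} d\gamma(z).
$$
The integrand and its first two derivatives in the parameters are bounded by $Ce^{C\|z\|}$, locally uniformly in the parameters, so $\Lambda$ is $C^2$. Its Hessian in $\xi$ is a positive definite covariance matrix, so the minimising $\xi$ is a $C^1$ function of $(L,x,y)$ by the implicit function theorem. The first derivatives of $\psi$ are the corresponding partial derivatives of $-\Lambda$ at the minimiser, and these are $C^1$.

In particular, for every matrix $M$ we have
\begin{equation}\label{eq:first}
\frac{d}{dt}\Big|_{t=0} \psi(\Id + tM, 0, 0) = \EE \ip{\nabla (f+g)(Z)}{MZ} = \tr(M^\top K_{f+g}).
\end{equation}

\vskip .25cm

\noindent \textit{Observation 2.2.} With the same notation, for all $x,y,e \in \RR^n$,
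\begin{equation}\label{eq:second}
\frac{d^2}{dt^2}\Big|_{t=0} \psi(\Id, tx, ty) \ge 2\ip{x}{Pe} + 2\ip{y}{Qe} - \ip{\Gamma e}{K_{f+g}\, e},
\end{equation}
with equality when $x = y = \Gamma e$.

Let $H$ be the Hessian at the origin of $(x,y) \mapsto \psi(\Id,x,y)$, viewed as a bilinear form on $\RR^{2n}$. By Pr\'ekopa's theorem (Appendix \ref{ap:lc}), $-\Lambda$ is convex in $(x,y)$ for each $\xi$. Hence so is its supremum $\psi$, and $H$ is positive semi-definite.

Now put $w = \Gamma e$, and let $Y_t = tw + Z_{(f+g)(tw + \cdot)}$. By Observation 2.1, the gradient of $\psi(\Id,\cdot,\cdot)$ at $(tw,tw)$ is $(\EE \nabla f(Y_t), \EE \nabla g(Y_t))$. The density of $Y_t$ with respect to the law of $Z$ is proportional to $e^{\ip{\theta_t}{z}}$, for a $C^1$ curve $\theta_t$ with $\theta_0 = 0$. Differentiating $\EE Y_t = tw$ gives $\Gamma \theta_0' = w$, so $\theta_0' = e$. Since $\EE Z = 0$, the derivative of the gradient at $t=0$ is $(Pe, Qe)$. That is,
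$$
H\big( (x,y), (w,w) \big) = \ip{x}{Pe} + \ip{y}{Qe}.
$$
The difference between the two sides of inequality \eqref{eq:second} is therefore the value of the quadratic form of $H$ at $(x-w, y-w)$. This proves the claim.

Taking $g=0$ in \eqref{eq:first} and \eqref{eq:second} gives the corresponding statements for a single function.

\vskip .25cm

\noindent \textit{Observation 3.} Keep the notation \eqref{eq:PQ}. For every orthogonal projection $\Pi$, the matrix
$$
N = P - Q + (2\Pi - \Id)\Gamma
$$
has a complex eigenvalue $\zeta$ with $|\mathrm{Re}\, \zeta| \le 1$.

Indeed, $Z$ has Lebesgue density proportional to $e^{-U-V}$, where
$$
U(z) = f(z) + \tfrac12\|\Pi z\|^2 - \ip{\xi_{f+g}}{z}, \qquad V(z) = g(z) + \tfrac12\|z - \Pi z\|^2.
$$
Both functions belong to $\cC$, and $N = \EE[\nabla(U-V)(Z) Z^\top]$ because $\EE Z = 0$. Apply Theorem~\ref{th:llsy} to $W = \Gamma^{-1/2}Z$, with the functions $U(\Gamma^{1/2}\cdot)$ and $V(\Gamma^{1/2}\cdot)$. It shows that the matrix $T = \Gamma^{1/2} N \Gamma^{-1/2}$ satisfies $\|\frac12(T + T^\top)\|^2 \le n$. In an orthonormal basis of $\mathbb{C}^n$ in which $T$ is triangular, the diagonal entries of $\frac12(T+T^\top)$ are the real parts of the eigenvalues of $N$. Their squares thus sum to at most $n$.

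\vskip .25cm

\noindent \textit{Observation 4.} Condition \eqref{eq:cond} implies that all vectors $a,b \in \RR^n$ satisfy
$$
p\|a\|^2 + q\|b\|^2 \ge \tfrac{u}{4}\big( \|a+b\| + \|a-b\| \big)^2 + v\|\lambda a + (1-\lambda) b\|^2 .
$$
When $n=1$, apply \eqref{eq:cond} to $|a|$ and $|b|$, and use $|a+b| + |a-b| = 2\max(|a|,|b|)$. In general, if the lengths of $a+b$ and $a-b$ are held fixed, then the difference of the two sides is an affine function of $\ip{a+b}{a-b}$. Its minimum is therefore attained when these vectors are collinear, which is the case $n=1$.

\vskip .25cm

We can now prove a functional form of Theorem \ref{th:powers}.

\begin{lemma}\label{th:functional}
Let $p,q,u > 0$ and $v \ge 0$ satisfy condition \eqref{eq:cond}. Suppose that $f,g,h,F,G \in \cC$ and $\varepsilon > 0$ are such that
\begin{equation}\label{eq:hyp}
u\big(f(x) + g(y)\big) + v\, h\big(\lambda x + (1-\lambda) y\big) + \varepsilon\big(\|x\|^2 + \|y\|^2\big) \le pF(x) + qG(y)
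\end{equation}
for all $x,y \in \RR^n$. Then
$$
uJ(f+g) + vJ(h) \le pJ(F) + qJ(G).
$$
\end{lemma}

\begin{proof}
Fix $\eta > 0$. For an $n \times n$ matrix $L$ and $x,y \in \RR^n$, let
\begin{align*}
\Delta(L,x,y) = {} & uJ\big( f(x+L\,\cdot) + g(y+L\,\cdot) \big) + vJ\big( h(\lambda x + (1-\lambda) y + L\,\cdot) \big) \\
& - pJ\big( F(x+L\,\cdot) \big) - qJ\big( G(y+L\,\cdot) \big) - \tfrac{\eta}{2}\|L\|^2 .
\end{align*}
By Observation 1 and inequality \eqref{eq:hyp}, there is a constant $C$ such that
$$
\Delta(L,x,y) \le -\varepsilon\big(\|x\|^2 + \|y\|^2\big) + C\log\big(1 + C\|L\|^2\big) - \tfrac{\eta}{2}\|L\|^2 .
$$
So the continuous function $\Delta$ attains its maximum, and $\Delta(0,x,y) \le 0$. We will show that $L=0$ at any maximum point. It then follows that $\Delta(\Id,0,0) \le 0$, and the lemma is obtained by letting $\eta \downarrow 0$.

Suppose that $(L,x,y)$ is a maximum point with $L \ne 0$. Let $E = (\ker L)^\perp$, and let $\pi$ be the orthogonal projection onto $E$. The restriction $S$ of $L^\top L$ to $E$ is positive definite. For a function depending only on $\pi z$, the value of $J$ is the same whether it is computed on $\RR^n$ or on $E$, because the Gaussian integral factorises. From now on we work on $E$, with the functions
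\begin{gather*}
f_0(z) = f(x+Lz), \qquad g_0(z) = g(y+Lz), \qquad h_0(z) = h(\lambda x + (1-\lambda) y + Lz), \\
F_0(z) = F(x+Lz), \qquad G_0(z) = G(y+Lz).
\end{gather*}
Let $\Gamma, P, Q$ be the matrices \eqref{eq:PQ} of the pair $f_0, g_0$.

For each linear map $M$ of $E$, the function $t \mapsto \Delta(L(\Id + tM)\pi, x, y)$ is maximal at $t=0$. By equation \eqref{eq:first},
\begin{equation}\label{eq:stationary}
uK_{f_0+g_0} + vK_{h_0} - pK_{F_0} - qK_{G_0} = \eta S.
\end{equation}

Next fix $e \in E$ and write
$$
a = K_{F_0}e, \quad b = K_{G_0}e, \quad c = K_{h_0}e, \quad k = K_{f_0+g_0}e, \quad m = \lambda a + (1-\lambda) b.
$$
The function $t \mapsto \Delta(L, x + tL(e-a), y + tL(e-b))$ has non-positive second derivative at $t=0$. Apply Observation 2.2 to each of its four terms involving $J$. For the terms with $F_0$ and $G_0$ we are in the case of equality. Therefore
\begin{multline*}
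u\big[ 2\ip{e-a}{Pe} + 2\ip{e-b}{Qe} - \ip{e-k}{k} \big] + v\big[ 2\ip{e-m}{c} - \ip{e-c}{c} \big] \\
\le p\ip{e-a}{a} + q\ip{e-b}{b}.
\end{multline*}
Since $Pe + Qe = k$, the two square brackets are equal to
$$
\ip{e}{k} + \|k\|^2 - \ip{a+b}{k} - \ip{a-b}{(P-Q)e} \quad \text{and} \quad \ip{e}{c} + \|c\|^2 - 2\ip{m}{c}.
$$
Equation \eqref{eq:stationary} gives $\ip{e}{uk + vc - pa - qb} = \eta\ip{e}{Se}$. Using also $\|c\|^2 - 2\ip{m}{c} \ge -\|m\|^2$, we obtain
\begin{equation}\label{eq:key}
u\ip{a-b}{(P-Q)e} \ge \eta\ip{e}{Se} + p\|a\|^2 + q\|b\|^2 - v\|m\|^2 + u\big( \|k\|^2 - \ip{a+b}{k} \big).
\end{equation}

We now choose the projection in Observation 3. Let $D = K_{F_0} - K_{G_0}$, which is symmetric and does not depend on $e$. Let $\Pi$ project onto the span of the eigenvectors of $D$ with non-negative eigenvalues, so that $(2\Pi - \Id)D = |D|$, where $|D| = (D^2)^{1/2}$. Put
$$
N = P - Q + (2\Pi - \Id)\Gamma \quad \text{and} \quad d = |D|e.
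$$
We have $De = a-b$ and $\|d\| = \|a-b\|$. Since $\Gamma e = e-k$, we also have
$$
\ip{De}{(2\Pi - \Id)\Gamma e} = \ip{e}{|D|e} - \ip{d}{k}.
$$
Add $u$ times this identity to inequality \eqref{eq:key}. Completing the square in $k$ gives
\begin{align*}
u\big( \ip{De}{Ne} - \ip{e}{|D|e} \big)
&\ge \eta\ip{e}{Se} + p\|a\|^2 + q\|b\|^2 - v\|m\|^2 - \tfrac{u}{4}\|a+b+d\|^2 \\
&\ge \eta\ip{e}{Se},
\end{align*}
where the last step uses the triangle inequality and Observation 4.

As $e$ was arbitrary, the real symmetric matrix $\frac12(DN + N^\top D) - |D|$ is positive definite. It remains so as a Hermitian form on the complexification of $E$. If $Nw = \zeta w$ for a non-zero complex vector $w$, then
$$
(\mathrm{Re}\, \zeta)\, w^* D w > w^* |D| w \ge |w^* D w|.
$$
Hence every eigenvalue of $N$ satisfies $|\mathrm{Re}\, \zeta| > 1$. This contradicts Observation 3 on the non-zero space $E$.
\end{proof}

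\vskip .25cm

\noindent \textit{Proof of sufficiency in Theorem \ref{th:powers}.}
Assume first that $p,q,u > 0$. Let $A$ and $B$ be centred convex sets, and put $C = \lambda A + (1-\lambda) B$. For an integer $j \ge 1$ and $K \in \{A,B,C\}$, let $\rho_K$ be the convolution of $j\, \mathrm{dist}(\cdot,K)$ with a smooth probability density supported in the ball of radius $j^{-2}$. The distance function is convex and $1$-Lipschitz, so $\rho_K \in \cC$ and $|\rho_K - j\, \mathrm{dist}(\cdot,K)| \le 1/j$. The triangle inequality then gives
$$
\rho_C\big(\lambda x + (1-\lambda) y\big) \le \lambda\rho_A(x) + (1-\lambda)\rho_B(y) + 2/j.
$$
Thus inequality \eqref{eq:hyp} holds with $\varepsilon = 1/j$, $f = \rho_A$, $g = \rho_B$, $h = \rho_C$ and
$$
pF(x) = (u + v\lambda)\rho_A(x) + \frac{\|x\|^2 + v}{j}, \qquad
qG(y) = \big(u + v(1-\lambda)\big)\rho_B(y) + \frac{\|y\|^2 + v}{j}.
$$

Let $X$ have the law of $\gamma$ conditioned on $A$. Since $\EE X = 0$, Jensen's inequality shows that for every $\xi$,
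$$
\int e^{\ip{\xi}{z} - F(z)} d\gamma(z) \ge \gamma(A)\, \EE e^{\ip{\xi}{X} - F(X)} \ge \gamma(A)\, e^{-\EE F(X)}.
$$
As $|\rho_A| \le 1/j$ on $A$, it follows that $J(F) \le I(A) + O(1/j)$. Likewise $J(G) \le I(B) + O(1/j)$. Taking $\xi = 0$ in the definitions of $J(f+g)$ and $J(h)$, Lemma \ref{th:functional} yields
$$
-u\log\int e^{-\rho_A - \rho_B} d\gamma - v\log\int e^{-\rho_C} d\gamma \le pI(A) + qI(B) + O(1/j).
$$
The boundary of a convex set is null, so by dominated convergence the two integrals tend to $\gamma(A \cap B)$ and $\gamma(C)$ as $j \to \infty$. This proves inequality \eqref{eq:powers}, and shows in particular that $\gamma(A \cap B) > 0$.

Finally, condition \eqref{eq:cond} is preserved when the same positive number is added to $p$, $q$ and $u$. Letting that number tend to zero removes the assumption $p,q,u > 0$. \qed

\vskip .25cm

\noindent \textit{Proof of Theorem \ref{th:main}.}
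Write $z = I(A \cap B)$ and $r = R(A,B)$, so that $z + r = I(A) + I(B)$. The case $p=q=u=1$, $v=0$ of Theorem \ref{th:powers} gives $r \ge 0$. Also $r \le z$, because $z \ge \max\{I(A),I(B)\}$. For $0 < t \le 1$ and $a,b \ge 0$,
$$
2ab \le t\max(a,b)^2 + t^{-1}\min(a,b)^2 = t^{-1}(a^2+b^2) - (t^{-1} - t)\max(a,b)^2 .
$$
Hence condition \eqref{eq:cond} holds with $v=1$ and
$$
p = \lambda^2 + \frac{\lambda(1-\lambda)}{t}, \qquad q = (1-\lambda)^2 + \frac{\lambda(1-\lambda)}{t}, \qquad u = \lambda(1-\lambda)(t^{-1} - t).
$$
Applying Theorem \ref{th:powers} for each $t$, we find
\begin{align*}
I\big(\lambda A + (1-\lambda) B\big)
&\le \lambda^2 I(A) + (1-\lambda)^2 I(B) + \lambda(1-\lambda) \inf_{0 < t \le 1} (tz + r/t) \\
&= \lambda^2 I(A) + (1-\lambda)^2 I(B) + 2\lambda(1-\lambda)\sqrt{zr} \\
&= \lambda I(A) + (1-\lambda) I(B) - \lambda(1-\lambda)\big(\sqrt{z} - \sqrt{r}\big)^2,
\end{align*}
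which is inequality \eqref{eq:main}. \qed

\section{Appendix: Products of balls}\label{ap:balls}
This appendix supplies the examples behind the optimality statements.

If $X$ is a standard Gaussian vector in $\RR^d$, then by the central limit theorem $\|X\| - \sqrt{d}$ converges in law to a normal variable with mean zero and variance $1/2$. So the Gaussian measure of the ball of radius $\sqrt{d} - t$ tends to $\Phi(-\sqrt{2}\,t)$ as $d \to \infty$, uniformly for $t$ in a bounded interval. For each integer $j \ge 1$ we may therefore choose $d_j > j^4$ so large that the balls
$$
D_j(t) = \big\{ x \in \RR^{d_j} : \|x\| \le \sqrt{d_j} - jt \big\}, \qquad 0 \le t \le j,
$$
satisfy $|I(D_j(t)) + \log\Phi(-\sqrt{2}\,jt)| \le 1$. Since $-\log\Phi(-s) \sim s^2/2$ as $s \to \infty$,
\begin{equation}\label{eq:limit}
j^{-2} I(D_j(t)) \to t^2 \quad \text{for every } t \ge 0.
\end{equation}

\begin{proof}[Proof of necessity in Theorem \ref{th:powers}]
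Given $a,b \ge 0$, take $A = D_j(a)$ and $B = D_j(b)$ with $j$ large. Then
$$
A \cap B = D_j(\max(a,b)), \qquad \lambda A + (1-\lambda) B = D_j(\lambda a + (1-\lambda) b).
$$
If condition \eqref{eq:cond} fails at $(a,b)$, the limit \eqref{eq:limit} shows that inequality \eqref{eq:powers} fails for all large $j$.
\end{proof}

For a vector $a = (a_1,a_2)$ with non-negative entries, write $D_j[a] = D_j(a_1) \times D_j(a_2)$. Then $j^{-2} I(D_j[a]) \to \|a\|^2$, and
$$
D_j[a] \cap D_j[b] = D_j[a \vee b], \qquad \lambda D_j[a] + (1-\lambda) D_j[b] = D_j[\lambda a + (1-\lambda) b],
$$
where $a \vee b$ is the coordinatewise maximum.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $r = x+y-z$, so that $0 \le r \le x \le z$. Choose $0 \le s \le 1$ with $x = sz + (1-s)r$, and put
$$
a = \big( \sqrt{sz}, \sqrt{(1-s)r} \big), \qquad b = \big( \sqrt{sr}, \sqrt{(1-s)z} \big).
$$
Then $\|a\|^2 = x$, $\|b\|^2 = y$, $\|a \vee b\|^2 = z$ and $\|a-b\| = \sqrt{z} - \sqrt{r}$. Consequently
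$$
\|\lambda a + (1-\lambda) b\|^2 = \lambda x + (1-\lambda) y - \lambda(1-\lambda)\big(\sqrt{z} - \sqrt{r}\big)^2,
$$
and the sets $A_j = D_j[a]$ and $B_j = D_j[b]$, for $j$ large, have the stated properties.
\end{proof}

It remains to justify the remark after inequality \eqref{eq:hull}. Suppose that $u,v \ge 0$ are such that
$$
\gamma(A)\gamma(B) \le \gamma(A \cap B)^u \, \gamma\big(\conv(A \cup B)\big)^v
$$
for all symmetric convex bodies in every dimension. Fix $s \ge t \ge 0$, let $a = (s,t)$ and $b = (t,s)$, and take $A_j = D_j[a]$ and $B_j = D_j[b]$. Their convex hull is the union of the sets $D_j[c]$ as $c$ runs over the segment from $a$ to $b$. Cut this segment into a fixed number of pieces. The hull is covered by the finitely many sets $D_j[c_i]$, where $c_i$ is the coordinatewise minimum over the $i$th piece. Letting first $j \to \infty$ and then the length of the pieces tend to zero, we get
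$$
\liminf_{j \to \infty} j^{-2} I\big(\conv(A_j \cup B_j)\big) \ge \min_{0 \le \lambda \le 1} \|\lambda a + (1-\lambda) b\|^2 = \tfrac12(s+t)^2 .
$$
Therefore $s^2 + t^2 \ge us^2 + v(s+t)^2/4$. This is condition \eqref{eq:cond} with $p=q=1$ and $\lambda = 1/2$, so the pair $(u,v)$ was already admissible for the midpoint set.

\section{Appendix: Two results on log-concave functions}\label{ap:lc}
Here we state the two outside results used in section \ref{se:proof}. The first is Pr\'ekopa's theorem \cite[Theorem 6]{prekopa}.

\begin{theorem}
If $\varphi$ is a convex function on $\RR^m \times \RR^n$, then $w \mapsto \int_{\RR^n} e^{-\varphi(w,z)} dz$ is log-concave on $\RR^m$.
\end{theorem}

In Observation 2.2 it is applied with $w = (x,y)$ and
$$
\varphi(w,z) = f(x+z) + g(y+z) + \tfrac12\|z\|^2 - \ip{\xi}{z}.
$$

The second is the estimate of Liu, Lu, Sun \& Yang \cite[Theorem 3.1]{LLSY}, which is used in Observation 3.

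\begin{theorem}\label{th:llsy}
Let $U$ and $V$ be smooth convex functions on $\RR^n$ with bounded Hessians. Suppose that a random vector $W$ has density proportional to $e^{-U-V}$, with $\EE W = 0$ and $\EE[WW^\top] = \Id$. Then the matrix
$$
T = \EE\big[\nabla(U-V)(W) W^\top\big] = 2\,\EE\big[\nabla U(W) W^\top\big] - \Id
$$
satisfies $\|\frac12(T + T^\top)\|^2 \le n$, where $\|\cdot\|$ is the Hilbert--Schmidt norm.
\end{theorem}

\end{document}
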